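# When does a robust two-dose vaccination scheme exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Directed Robust Two-Dose Problem of Segschneider and Koster, the first doses are fixed in advance, and the second doses are placed within a given window once the deliveries are known. We ask how hard it is to decide whether a feasible choice of first doses exists at all. For any number of scenarios, this takes polynomial time if the vaccination speed is unlimited, if storage is unlimited or absent, or if the window has at most two days. For every fixed window length of at least three days, with the minimum gap between the doses part of the input, the problem is strongly NP-complete. This holds with two scenarios and with time-independent storage capacity and speed, and it settles the case that Segschneider and Koster left open for the optimization problem. For a fixed maximum gap, we give a pseudo-polynomial feasibility algorithm. Its exponent is optimal up to a constant factor under the Exponential Time Hypothesis.

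**Keywords:** Vaccination scheduling; Robust optimization; Computational complexity; Matching

## 1. Introduction

Many vaccines require a second dose between $\varepsilon_{\min}$ and $\varepsilon_{\max}$ days after the first. Every first dose is thus a commitment that must be honored even if a shipment is late. Segschneider and Koster [14] modeled this as the Directed Robust Two-Dose Problem (DRTD). The planner fixes a *pre-schedule*, the number of first doses on each day. Then a delivery scenario is revealed, and the second doses are placed subject to a storage capacity and a vaccination speed. The goal is to maximize the worst-case value of the appointments. We study a question that precedes this optimization: is any pre-schedule feasible in all scenarios? We call this the Two-Dose Feasibility Problem.

Two-dose roll-outs with scarce or uncertain supply were studied by Mak et al. [11] and Calafiore et al. [4]. With known deliveries, the problem reduces to $b$-matching and is polynomial [13]. So is the robust variant in which the whole schedule is fixed in advance [14]. For DRTD, it is shown in [14] that optimization is weakly NP-hard with two scenarios, and strongly NP-hard with many scenarios even for constant $\varepsilon_{\max}$. It is pseudo-polynomial if both $\varepsilon_{\max}$ and the number of scenarios are constant. The case of a constant number of scenarios and unbounded $\varepsilon_{\max}$ was left open.

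The same authors later examined the underlying robust $b$-matching problem on several graph classes [15]. For related robust flow problems on acyclic digraphs, Büsing et al. [2, 3] proved that feasibility is strongly NP-complete with two scenarios. Such results encode a hard instance in a graph, and [14] transfers the graph to DRTD by penalizing unwanted appointments in the objective. In the feasibility problem there is no objective, and the two numbers $\varepsilon_{\min},\varepsilon_{\max}$ determine which appointments are allowed. To our knowledge, its complexity has not been studied.

Our contribution has three parts. First, we describe the feasible pre-schedules by explicit inequalities. This yields polynomial algorithms if the speed is unlimited, if storage is unlimited or absent, or if $\varepsilon_{\max}-\varepsilon_{\min}\le1$. Second, for every fixed value of $\varepsilon_{\max}-\varepsilon_{\min}\ge2$, we prove strong NP-completeness with two scenarios and time-independent capacities, where $\varepsilon_{\min}$ grows with the instance. This answers the open question of [14], even for the zero objective. Third, we decide feasibility in pseudo-polynomial time for fixed $\varepsilon_{\max}$ and any number of scenarios, and we prove a matching conditional lower bound on the order of the exponent.

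Section 2 fixes the model, and Section 3 derives the inequalities. Section 4 treats the polynomial cases and Section 5 the hard ones. Section 6 contains the pseudo-polynomial algorithm.

## 2. Problem description and formulation

We use the model of [14] and call the time steps $T=\{1,\dots,n\}$ days. We write
$$m=\varepsilon_{\min}\ge1,\qquad M=\varepsilon_{\max},\qquad w=M-m\ge 0,\qquad h=w+1 .$$
The *window* of day $i$ consists of the $h$ days $i+m,\dots,i+M$. A *scenario* is a vector $b\in\mathbb Z_+^n$ of deliveries. We are given a list $\mathcal B$ of scenarios, all with the same total $2N$.

A *schedule* specifies the number $p_{i,j}\in\mathbb Z_+$ of patients vaccinated on days $i$ and $j$, for $i,j\in T$ with $j$ in the window of $i$. Let $x_t$ and $y_t$ be the numbers of first and second doses on day $t$, and let $z_t=x_t+y_t$. The capital letters $B,V,X,Y,Z$ denote partial sums of $b,v,x,y,z$, and they vanish at indices $\le0$. Given integer speeds $v_t\ge0$ and storage capacities $u_t\ge0$, the schedule is *feasible for $b$* if
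$$z_t\le v_t\quad\text{and}\quad 0\le B_t-Z_t\le u_t\qquad(t\in T).\tag{1}$$
All doses must be used, so we set $u_0=u_n=0$. Statements about the storage capacity refer to days $1,\dots,n-1$. An unlimited capacity is represented by $2N$. Numbers are encoded in binary.

A pre-schedule $x$ is *feasible for $b$* if it is the first-dose vector of a schedule feasible for $b$. It is *robust* if it is feasible for every $b\in\mathcal B$. The Two-Dose Feasibility Problem asks whether a robust pre-schedule exists.

We use two known facts.

**(F1)** A system of linear equations with lower and upper bounds on the variables can be solved over the integers in polynomial time, provided that the matrix is integral and the absolute values in each column sum to at most two [5], [12, Chapter 36].

**(F2)** A system of inequalities with at most two variables each and coefficients $\pm1$ can be solved over the integers in polynomial time [8, 10].

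For a single scenario, the equations $z_t=\sum_jp_{t,j}+\sum_ip_{i,t}$ and $Z_t=Z_{t-1}+z_t$ with the bounds (1) fall under (F1). This recovers the tractability shown in [13].

## 3. Eliminating the second doses

In this section, we express feasibility in terms of the pre-schedule alone. The first step is the usual first-in, first-out argument.

**Lemma 1.** *Vectors $x,y\in\mathbb Z_+^n$ are the first and second doses of a schedule if and only if $X_n=Y_n$ and $X_{t-M}\le Y_t\le X_{t-m}$ for all $t\in T$.*

**Proof.** Necessity is clear. For sufficiency, pair the $k$-th first dose, on day $i$, with the $k$-th second dose, on day $j$. From $k\le Y_j\le X_{j-m}$ we get $i\le j-m$. If $i+M\le n$, then $k\le X_i\le Y_{i+M}$ gives $j\le i+M$. Otherwise, $j\le n<i+M$. □

The consumption $Z_t$ therefore lies between
$$P_t=X_t+X_{t-M}\qquad\text{and}\qquad Q_t=X_t+X_{t-m}.$$

**Theorem 2.** *A vector $x\in\mathbb Z^n$ is feasible for $b$ if and only if $0\le x\le v$, $X_n=N$, and for all $0\le s\le t\le n$,*
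$$B_t-u_t\le B_s+V_t-V_s,\tag{2}$$
$$P_t\le B_s+V_t-V_s,\tag{3}$$
$$Q_s\ge B_t-u_t-(V_t-V_s),\tag{4}$$
$$X_t-X_s\le B_t-B_s+u_s,\tag{5}$$
$$P_t-Q_s\le V_t-V_s.\tag{6}$$

**Proof.** The conditions $0\le x\le v$ and $X_n=N$ are necessary, so assume them. Put $\lambda_t=\max\{P_t,B_t-u_t\}$ and $\mu_t=\min\{Q_t,B_t\}$. By Lemma 1, $x$ is feasible if and only if there are integers $Z_0,\dots,Z_n$ with
$$\lambda_t\le Z_t\le\mu_t,\qquad x_t\le Z_t-Z_{t-1}\le v_t .$$
Here the bounds force $Z_0=0$ and $Z_n=2N$. Such integers exist if and only if
$$\lambda_t\le\mu_s+V_t-V_s\quad\text{and}\quad\lambda_s+X_t-X_s\le\mu_t\qquad(s\le t).$$
Necessity is clear. For sufficiency, let $d(s,t)=V_t-V_s$ for $s\le t$ and $d(s,t)=X_t-X_s$ for $s>t$. Set $Z_t=\min_s(\mu_s+d(s,t))$. Then $\lambda_t\le Z_t\le\mu_t$. Each sequence $d(s,\cdot)$ has its $t$-th increment in $[x_t,v_t]$, and hence so does $Z$.

The first family of inequalities consists of (2), (3), (4) and (6). The second consists of (5) and three further inequalities. These follow from the case $s=t$ of (3) and (4), since
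$$P_s+X_t-X_s\le P_t\le\min\{Q_t,B_t\},\qquad B_s-u_s+X_t-X_s\le Q_s+X_t-X_s\le Q_t.\qquad\square$$

If $t-s\ge w$, then $t-M\ge s-m$, and so
$$X_t-X_s\le P_t-Q_s .\tag{7}$$
In this range, (5) follows from (3) and (4). We collect the bounds from all scenarios in
$$U_t=\min_{b\in\mathcal B,\ s\le t}(B_s+V_t-V_s),\qquad L_s=\max_{b\in\mathcal B,\ t\ge s}(B_t-u_t-V_t+V_s),$$
and $C_{s,t}=u_s+\min_{b\in\mathcal B}(B_t-B_s)$.

**Corollary 3.** *If some scenario violates (2), there is no robust pre-schedule. Otherwise, $x\in\mathbb Z^n$ is robust if and only if it satisfies (6) and*
$$0\le x\le v,\qquad X_n=N,\tag{8}$$
$$P_t\le U_t,\qquad Q_t\ge L_t\qquad(0\le t\le n),\tag{9}$$
$$X_t-X_s\le C_{s,t}\qquad(0<t-s<w).\tag{10}$$

In particular, the Two-Dose Feasibility Problem is in NP. Our algorithms first check (2), so we assume it in Sections 4 and 6.

**Remark 1.** The set $\mathcal B$ enters only through the smallest and largest total delivery in each interval of days. Our algorithms therefore also apply to implicitly given uncertainty sets for which these numbers can be computed in polynomial time.

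## 4. Polynomially solvable cases

We now identify the cases in which the system of Corollary 3 falls under (F1) or (F2).

### 4.1. Unlimited speed and unlimited or absent storage

**Theorem 4.** *The Two-Dose Feasibility Problem is solvable in polynomial time if the speed is unlimited, if the storage capacity is zero, or if it is unlimited.*

**Proof.** In the variables $X_1,\dots,X_n$, the constraints (8)–(10) have the form required by (F2). If the speed is unlimited, (6) is redundant, because $P_t\le Q_t$ and $P_t\le2N$. If there is no storage, (4) gives $Q_s\ge B_s$. Together with (3), this again implies (6).

Now let storage be unlimited. Then (2) and (4) are void unless $t=n$, where $B_n=2N$, and (5) is void unless $s=0$. The remaining inequalities depend on $\mathcal B$ only through the numbers $\min_{b\in\mathcal B}B_t$. Hence $x$ is robust if and only if it is feasible for the single scenario with these partial sums, and (F1) applies. □

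In the setting of their experiments, Segschneider and Koster [14, Section 7.3] remark without proof that the pre-schedule remains feasible for this minimum scenario. Their NP-hard DRTD instances have no storage. By Theorem 4, feasibility is easy for all of them.

### 4.2. Windows of at most two days

With both limits present, it can happen that $L_t>U_t$. Then no single value of $Z_t$ suits all scenarios. For a window of two days, we can account for the difference by reserving $L_t-U_t$ patients who can be served on either day.

**Theorem 5.** *The Two-Dose Feasibility Problem is solvable in polynomial time if $\varepsilon_{\max}-\varepsilon_{\min}\le1$.*

**Proof.** If $w=0$, the pre-schedule determines the schedule. We apply (F1) as for a single scenario, with the bounds $\max_bB_t-u_t\le Z_t\le\min_bB_t$.

Let $w=1$, so that (10) is empty. Put $g_t=\max\{0,L_t-U_t\}$. By (2), we have $L_0=U_0=0$ and $L_n=U_n=2N$. The definitions give
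$$U_t\le U_s+V_t-V_s\quad\text{and}\quad L_t\le L_s+V_t-V_s\qquad(s\le t).$$
We claim that (6) and (9) hold if and only if there are integers $Z_0,\dots,Z_n$ with
$$P_t\le Z_t\le Q_t-g_t,\qquad L_t-g_t\le Z_t\le U_t,\qquad Z_t-Z_{t-1}-g_{t-1}\le v_t.\tag{11}$$

Assume (11). Then (9) is immediate. Let $s\le t$. If $g_r=0$ for all $s\le r<t$, then $P_t-Q_s\le Z_t-Z_s\le V_t-V_s$. If $g_r>0$ for some such $r$, then
$$P_t-Q_s\le U_t-L_s\le U_r-L_r+V_t-V_s<V_t-V_s .$$
Thus (6) holds.

Conversely, assume (6) and (9), and set
$$Z_t=\min\Big\{U_t,\ \min_{s\le t}(Q_s+V_t-V_s)\Big\}.$$
Then $P_t\le Z_t\le\min\{U_t,Q_t\}$ and $Z_t-Z_{t-1}\le v_t$. Since $Q_s+V_t-V_s\ge L_t$, we also have $Z_t\ge\min\{U_t,L_t\}=L_t-g_t$. If $g_t>0$, then $Z_t=U_t$, and so $Z_t+g_t=L_t\le Q_t$. This proves the claim.

Introduce the slack variables $a_t=Z_t-P_t$ and $e_t=Q_t-g_t-Z_t$, and let $x_i=0$ for $i\le0$. Since $w=1$, we have $Q_t-P_t=x_{t-m}$ and $P_t-Q_{t-1}=x_t$. Hence (11) becomes
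$$a_t+e_t+g_t=x_{t-m}\quad(0\le t\le n),$$
$$z_t=e_{t-1}+x_t+a_t,\qquad Z_t=Z_{t-1}+g_{t-1}+z_t\quad(t\in T),$$
with the bounds $a_t,e_t\ge0$, $z_t\le v_t$ and $L_t-g_t\le Z_t\le U_t$. Indeed, these equations imply $Z_t=P_t+a_t=Q_t-g_t-e_t$ by induction on $t$.

Finally, $X_n+X_{n-m}=Q_n=2N+e_n$. So $X_n=N$ is equivalent to the bounds $e_n=0$ and $x_t=0$ for $t>n-m$. Every variable occurs in at most two equations, with coefficient $\pm1$, and (F1) applies. □

## 5. Complexity for windows of at least three days

Throughout this section, $w\ge2$. Our aim is the following reduction.

**Theorem 6.** *Let $A\in\mathbb Z_+^{k\times\ell}$ have no zero row, let $d\in\mathbb Z_+^k$, and let $D$ be twice the sum of all entries of $A$ and $d$. Let $w\ge2$ and $m\ge(2k+10)(w+1)$. In time polynomial in $m$ and the size of $(A,d)$, one can construct an instance with the following properties.*

1. *The gaps are $\varepsilon_{\min}=m$ and $\varepsilon_{\max}=m+w$, the speed is constantly $D$, and the storage capacity is constantly $2(w+1)D$.*
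2. *There are two scenarios, and each is feasible on its own.*
3. *A robust pre-schedule exists if and only if $A\xi=d$ has a solution $\xi\in\{0,1\}^\ell$.*

The idea is to store numbers in batches of patients. If $r$ patients return on a day on which exactly $D$ doses are given, then $D-r$ new patients are vaccinated. In this way, a number is passed on through time. The speed limit lets two numbers change places, and the second scenario lets us compare them.

### 5.1. Stations and probes

We first show that two scenarios can prescribe when doses are used. Let $u=2hD$ and $m\ge h$.

A *plan* is a sequence of intervals of days, called *stations*. Each station is immediately preceded by at least $w$ days that belong to no station. Each has a non-negative integer *supply*, which is at most $u$ and at most $D$ times its length. Some stations of length two and supply $2D$ are *marked*. The day before a marked station is its *probe*. Let $n$ be the last day of the last station.

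A schedule on days $1,\dots,n$ is *tight* if it gives at most $D$ doses per day, gives none outside the stations, and uses exactly the supply of each station. It *passes* the probe $t$ if at least $D$ patients have their first dose by day $t-m$ and their second dose after day $t$.

**Lemma 7.** *Given a plan with even total supply $2N$, one can construct in time polynomial in $n$, $M$ and $\log D$ an instance with two scenarios, speed $D$ and storage capacity $u$. It has a robust pre-schedule if and only if some tight schedule passes all probes.*

**Proof.** Let $K_t$ be the total supply of the stations that start by day $t$. Let $H_t$ be the total supply of the stations that end by day $t$, plus $D$ if $t$ is a probe or the first day of a marked station. Both sequences are non-decreasing. A tight schedule passes the probe $t$ if and only if $Q_t\ge K_t+D$.

The instance has $n+M+h+m$ days. Its scenarios are given, for $t\ge1$, by
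$$B_t^+=H_t+u,\qquad B^-_t=\begin{cases}K_t&t\le n+M,\\2N+u&t>n+M.\end{cases}$$

Suppose that a tight schedule passes all probes. Append $D$ first doses on each of the days $n+M+1,\dots,n+M+h$, with second doses $m$ days later. This uses $u$ more doses, and the result is feasible for $b^-$.

At each probe $t$, take $D$ of the waiting patients and move their second doses to day $t$. These doses were given by day $t+w$, hence in the marked station. After $D$ doses have been moved from each marked station to its probe, we have $H_t\le Z_t\le H_t+u$ for all $t$. So the new schedule is feasible for $b^+$, and it has the same first doses.

Conversely, let $x$ be robust, with consumptions $Z^-$ and $Z^+$ in the two scenarios. For $t\le n+M$,
$$P_t\le Z_t^-\le K_t\qquad\text{and}\qquad Q_t\ge Z_t^+\ge H_t.\tag{12}$$
Consider the auxiliary instance on days $1,\dots,n$ with speed $D$ and one scenario, whose partial sums are $K_t$. Its storage is unlimited on all days of a station except the last, and zero otherwise. Its feasible schedules are exactly the tight ones. We check the conditions of Theorem 2 for the restriction of $x$.

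We have $X_n=N$, because $2X_n\le P_{n+M}\le2N\le Q_n\le2X_n$. The bounds on $x$ and (6) are inherited. Condition (2) holds because no supply exceeds $D$ times the length of its station. Condition (3) follows from $P_t\le Z^-_s+D(t-s)$. Condition (4) matters only if the auxiliary storage on day $t$ is zero. Then $H_t\ge K_t$, and (4) follows from $Q_s\ge Z_t^+-D(t-s)$.

Condition (5) matters only if the auxiliary storage on day $s$ is zero. Let $s_0$ be the last station day with $s_0\le s$, or $0$ if there is none. Put $t'=\max\{t,s_0+w\}$. Since stations are $w$ days apart, $K_{s_0}=K_s$ and $K_{t'}=K_t$. By (7) and (12),
$$X_t-X_s\le X_{t'}-X_{s_0}\le P_{t'}-Q_{s_0}\le K_t-K_s .$$
Thus $x$ extends to a tight schedule. At each probe, (12) gives $Q_t\ge H_t=K_t+D$, so the probe is passed. □

### 5.2. The gadgets

We build plans that carry $\kappa$ numbers. Put $\Delta=(\kappa+2)h$ and assume $m\ge\Delta+h$.

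The stations are arranged in *rounds* $0,1,2,\dots$. If $\tau_\rho$ is the first station day of round $\rho$, our rounds will satisfy two conditions: round $\rho$ lies in $[\tau_\rho,\tau_\rho+\Delta]$, and $\tau_{\rho+1}\ge\tau_\rho+m$. Different rounds are then separated by at least $w$ days. Moreover, the window of a day in round $\rho$ can only meet stations of round $\rho+1$.

A *formation* is a round of $\kappa$ one-day stations $t_1<\dots<t_\kappa$ with $t_{i+1}-t_i\ge h$ and $t_\kappa-t_1\le\Delta$. Except in the first and last round, each of them has supply $D$.

A *move* follows a formation by another one on days $t_i'\in\{t_i+m,\,t_i+m+1\}$. The window of $t_i$ contains $t'_i$ and no other station. So in a tight schedule, $r$ first doses on $t_i$ lead to $D-r$ first doses on $t_i'$. A move can keep all distances or change any one of them by one. Hence at most $2\Delta$ moves produce any desired distances: we first shrink all of them to $h$ and then enlarge them.

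A *gadget* takes four rounds and acts on two neighboring stations of a formation. Beforehand, we make all distances equal to $h$, except that the distance after the right station of the pair, if there is one, becomes $4h$. Let $t$ be the day of the left station, and write $(j,i)$ for day $t+jm+i$. We call $i$ the *offset*. The pair is at $(0,0)$ and $(0,w+1)$, and the window of $(j,i)$ consists of the offsets $i,\dots,i+w$ in round $j+1$.

The other $\kappa-2$ stations are repeated at their offsets with supply $D$, so their numbers are unchanged after four rounds. For the pair, we use the following stations, listed as offsets and supply.

| $j$ | Pour and Test | Swap |
|---|---|---|
| 1 | $[w,w+1]$: $2D$ | $\{0\}$: $D$ and $[w+1,2w+1]$: $(w+1)D$ |
| 2 | $[2w,2w+1]$: $2D$ | $[0,3w+2]$: $(2w+2)D$ |
| 3 | $\{2w\}$: $D$ and $\{3w+1\}$: $D$ | $[2w+1,3w+2]$: $(w+2)D$ |
| 4 | $\{2w\}$: $D$ and $\{3w+1\}$: $D$ | $\{2w+1\}$: $D$ and $\{4w+2\}$: $D$ |

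In a Test, the station of round 2 is marked. In a Pour, it is not.

The other stations have offsets at most $-h$ or at least $5h$, so they do not interact with the gadget. The conditions on plans and rounds are met, and round 4 is again a formation.

**Lemma 8.** *In a tight schedule, let $r_1,r_2$ be the numbers of first doses on the left and right station of the pair. Let $r_1',r_2'$ be those on the left and right station of the gadget in round 4.*

*(a) For a Pour or Test, $(r_1',r_2')=(r_1-\delta,\,r_2+\delta)$ with $\delta\ge0$. Every integer $0\le\delta\le\min\{r_1,D-r_2\}$ can be realized. The probe of a Test is passed if and only if $r_1+r_2\le D$.*

*(b) For a Swap, $(r_1',r_2')=(r_2-\delta,\,r_1+\delta)$ with $\delta\ge0$, and $\delta=0$ can be realized.*

**Proof.** If the supply of a station is $D$ times its length, exactly $D$ doses are given on each of its days.

(a) The two batches must return on $(1,w)$ and $(1,w+1)$, respectively. These days therefore have $D-r_1$ and $D-r_2$ first doses. The patients of $(1,w)$ must return on $(2,2w)$. Those of $(1,w+1)$ may return on either day of the station. Let $\delta$ of them return on $(2,2w)$. The two days then have $r_1-\delta$ and $r_2+\delta$ first doses, which is possible exactly for the stated values of $\delta$. Rounds 3 and 4 complement each number twice.

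The probe is $(2,2w-1)$. Since $w\ge2$, we have $w+1\le2w-1$, so it lies in the windows of both $(1,w)$ and $(1,w+1)$. Exactly $2D-r_1-r_2$ patients are thus counted at the probe.

(b) Subtracting second doses from supplies, the gadget's total numbers of first doses in rounds 1 to 4 are
$$(w+2)D-r_1-r_2,\qquad wD+r_1+r_2,\qquad 2D-r_1-r_2,\qquad r_1+r_2 .$$
It remains to show $r_1'\le r_2$.

The second station of round 1 has $(w+1)D-r_2$ first doses. These patients return at offsets in $I=[w+1,3w+1]$. As $I$ has $2w+1$ days, the speed limit leaves room for at most $wD+r_2$ first doses on $I$ in round 2.

Every second dose at offsets $[2w+1,3w+1]$ in round 3 belongs to one of these patients. These $w+1$ days therefore have at least $D-r_2$ first doses. All of them are given on $(3,2w+1)$, since the windows of the other $w$ days contain no station. These patients return on $(4,2w+1)$, which gives $r_1'\le r_2$.

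To realize $\delta=0$, let the two batches return on $(1,0)$ and $(1,2w+1)$, and fill round 1 with first doses. In round 2, give $r_2$ first doses at offset $2w+1$, $D$ at each of $2w+2,\dots,3w+1$, and $r_1$ at $3w+2$. In round 3, give $D-r_2$ first doses at offset $2w+1$ and $D-r_1$ at $3w+2$. The last batch returns on $(4,4w+2)$. All other patients with a first dose in rounds 1 to 3 return at their own offset. This respects the speed and uses every supply exactly. □

### 5.3. Counter programs

The gadgets may transfer an unwanted amount $\delta$. We will direct these transfers so that they can never be undone.

A *counter program* has $\kappa$ counters with non-negative integer values $q_i$, partitioned into groups $1,2,\dots$. It has a start vector and an end vector with the same group sums, each at most $D$. Its instructions are of two kinds:

- *reset* a group: redistribute its sum arbitrarily among its counters;
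- *test* $q_i+q_j=D$, for two counters in different groups.

A *run* executes the instructions in order, satisfies all tests, and leads from the start vector to the end vector. Counter machines with checks are used in a similar role by Bodlaender et al. [1].

**Lemma 9.** *Let $m\ge(\kappa+3)h$. In time polynomial in $m$ and the size of a counter program, one can construct a plan such that some tight schedule passes all probes if and only if the program has a run. If the program has a run when its tests are ignored, then the plan has a tight schedule.*

**Proof.** Each station of a formation represents one counter. If it has $r$ first doses, the value of the counter is $r$ in even rounds and $D-r$ in odd rounds. Moves therefore preserve values. By inserting a move, we can start any gadget from a round of either parity.

Round 0 is a formation starting on day $h$, whose supplies are the start values. The last round repeats an even formation $m$ days later, with the end values as supplies. A tight schedule has only first doses in round 0 and only second doses in the last round. This enforces the start and end vectors.

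In terms of values, Lemma 8 says the following. A Swap exchanges the places of its counters, while a Pour or Test keeps them. A gadget started from an even round transfers $\delta\ge0$ from the counter that ends on the left to the one that ends on the right. From an odd round, it transfers in the opposite direction. A Test requires $q_i+q_j\le D$ in the even case and $q_i+q_j\ge D$ in the odd case.

We always preserve the order of the counters within each group. Any two such orders are connected by $O(\kappa^2)$ Swaps of counters from different groups. In particular, we can make a group consecutive, or make two counters from different groups neighbors in either order. The instructions are implemented as follows.

- For a reset, make the group consecutive. Apply Pours toward its first counter, proceeding from right to left, and then Pours away from it, proceeding from left to right. Since the group sum is at most $D$, Lemma 8(a) allows every redistribution.
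- For a test, apply one Test from an even round, with the counter of the lower-numbered group on the left. Then apply one from an odd round, with that counter on the right.
- For each Swap, choose the parity so that the transfer goes to the higher-numbered group.

The number of days is polynomial. A run yields a tight schedule passing all probes, by taking $\delta=0$ in all Swaps and Tests. A run that ignores the tests yields a tight schedule in the same way.

Conversely, consider a tight schedule passing all probes. Let $\Phi$ be the sum of the counter values, each weighted by the number of its group. Pours preserve $\Phi$. Swaps and Tests do not decrease $\Phi$, and they increase it if $\delta>0$. But $\Phi$ has the same value at the start and at the end. Thus $\delta=0$ in all Swaps and Tests. Values change only in resets, which preserve the group sums, and both inequalities of every test hold. This is a run. □

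### 5.4. The reduction

We multiply by repeated doubling, as in known reductions from Subset Sum to integer programs of bounded treewidth [6, 9].

**Proof of Theorem 6.** We use $\kappa=2k+7$ counters. The triple $(\alpha,\beta,\gamma)$ and the pairs $(y,\bar y),(\sigma_1,\bar\sigma_1),\dots,(\sigma_k,\bar\sigma_k)$ are groups with sum $D$. The pair $(e,\bar e)$ is a group with sum 1.

For $f,g,g'\in\{y,\sigma_1,\dots,\sigma_k\}$, not necessarily distinct, the assignment $f\leftarrow g+g'$ stands for the following instructions:

1. Reset the triple, test $\alpha+\bar g=D$, and test $\beta+\bar g'=D$.
2. Reset $(f,\bar f)$ and test $\gamma+f=D$.

They can be executed if and only if $g+g'\le D$, and they then set $f$ to this sum.

Start with all $\sigma_i=0$. For each column $j$, reset $(e,\bar e)$ and $(y,\bar y)$, and test $e+\bar y=D$. This chooses a value $y=\xi_j\in\{0,1\}$. Go through the binary positions of the column, from the lowest to the highest that occurs. At each position, perform $\sigma_i\leftarrow\sigma_i+y$ for every $i$ for which $A_{ij}$ has a one there, and then perform $y\leftarrow y+y$. No value exceeds $D$.

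Finally, reset the triple and the pairs of $y$ and $e$. The end vector has $\sigma_i=d_i$ for all $i$, and agrees with the start vector on the other groups. The program has a run if and only if $A\xi=d$ has a binary solution.

If the tests are ignored, there is always a run, since every group is reset at least once. So the plan of Lemma 9 has a tight schedule, and its total supply is even. Lemma 7 gives an instance with properties 1 and 3.

For property 2, take any tight schedule. With the appended patients from Lemma 7, it is feasible for $b^-$. In each Test, move all $D$ vaccinations of day $(2,2w)$ to the probe $(2,2w-1)$. The moved second doses remain in their windows. The moved first doses have their second doses on $(3,2w)$, which lies in the window of the probe. As in Lemma 7, the result is feasible for $b^+$. □

**Corollary 10.** *Fix $w\ge2$. Consider instances with $\varepsilon_{\max}-\varepsilon_{\min}=w$, two individually feasible scenarios, and time-independent speed and storage capacity.*

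*(a) If $\varepsilon_{\min}$ is part of the input, the Two-Dose Feasibility Problem is strongly NP-complete. In particular, DRTD is strongly NP-hard with two scenarios.*

*(b) For every fixed $\varepsilon_{\min}\ge12(w+1)$, the Two-Dose Feasibility Problem is NP-complete.*

**Proof.** For (a), take a 3-SAT formula with $\nu$ clauses. Introduce a binary variable for each literal and two binary slack variables for each clause. Require that complementary literals sum to 1, and that the three literals and two slack variables of each clause sum to 3. This system has at most $4\nu$ rows and is solvable if and only if the formula is satisfiable. Theorem 6 yields an instance whose numbers are polynomial in $\nu$. For (b), apply Theorem 6 with $k=1$, which is Subset Sum. □

## 6. Pseudo-polynomial algorithm

In this section, we show that the hardness in Corollary 10(b) is only weak. Unlike the dynamic program of [14], ours keeps no information about individual scenarios. Unless P = NP, this is impossible for the optimization problem, by the strong NP-hardness shown there.

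**Theorem 11.** *After polynomial preprocessing, the Two-Dose Feasibility Problem can be solved with $O\big(n\,\varepsilon_{\max}(2N+1)^{\varepsilon_{\max}+2}\big)$ arithmetic operations, for any number of scenarios.*

**Proof.** Compute $U$, $L$ and $C$. Let $R_t=\min_{s\le t}(Q_s+V_t-V_s)$. Then $R_0=0$ and $R_t=\min\{Q_t,R_{t-1}+v_t\}$, and (6) says that $P_t\le R_t$ for all $t$.

We use the states $(X_{t-M+1},\dots,X_t,R_t)$, whose entries lie in $\{0,\dots,2N\}$. A transition chooses $X_{t+1}\le N$. The old state and this choice determine the new state. They also suffice to check, in $O(M)$ operations, all inequalities of Corollary 3 whose largest index is $t+1$. A robust pre-schedule exists if and only if a state with $X_n=N$ is reachable from the zero state. □

**Theorem 12.** *Unless the Exponential Time Hypothesis fails, there is no function $f$ such that the Two-Dose Feasibility Problem can be solved in time $f(\varepsilon_{\max})(n+N)^{o(\varepsilon_{\max})}$. This holds even for two scenarios, three-day windows and time-independent capacities.*

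**Proof.** Under the hypothesis, there is an $\eta>0$ such that 3-SAT with $\nu$ clauses cannot be solved in time $O(2^{\eta\nu})$ [7]. Fix $k$. Split the system in the proof of Corollary 10(a) into at most $k$ blocks of at most $\lceil4\nu/k\rceil$ rows. In each row, both sides lie in $\{0,\dots,5\}$ for every binary vector. We can therefore combine the rows of each block into one equation in base 6.

Theorem 6 with $w=2$ and $m=6k+30$ gives an equivalent instance with $\varepsilon_{\max}=6k+32$ and $n+N\le6^{4\nu/k}\operatorname{poly}(\nu)$. For a sufficiently large constant $k$, the assumed algorithm would solve it in time $O(2^{\eta\nu})$, a contradiction. □

## 7. Conclusion

We have classified the existence of robust pre-schedules by the limits present, the number of scenarios and the length of the window. The problem is polynomial with a single scenario, without one of the two limits, or with at most two admissible days for the second dose. With both limits, two scenarios and any fixed window length of at least three days, it is strongly NP-complete when $\varepsilon_{\min}$ is part of the input, even if the limits are the same on every day.

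For an individual fixed window with $w\ge2$, we have shown pseudo-polynomial solvability in all cases, but NP-completeness only when $\varepsilon_{\min}\ge12(w+1)$. Whether the remaining windows admit polynomial algorithms is open. Our reduction uses the time between the two doses to keep several batches apart, so the case $\varepsilon_{\min}=1$ is a natural place to look for one.
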